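# Calibration of answer probabilities in verbal autopsies without assumptions on the answer distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Verbal autopsy algorithms rely on a 'probbase', an expert-supplied table of the probabilities of interview answers given causes of death. The table is not identifiable from unlabelled interviews, and existing guarantees for calibrating it without labels restrict the dependence between answers.

We show that no such restriction is needed when the experts' errors are independent across questions. For every joint distribution of answers and causes, the tables compatible with unlabelled data behave like an error-correcting code. We characterise the errors which this code corrects. Under a closedness condition, they are exactly those which could be removed by putting each entry to infinitely many independent experts. We also give a finite-sample bound for general error mechanisms, with an estimator that does not use the cause frequencies.

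We then find minimax rates for three calibration tasks. Consider $s$ questions, $n$ interviews and a cause of frequency $\pi_j$, and let $h=\log(2/\pi_j)$. The mean squared error consists of a term $1/(n\pi_j)$, which labelled interviews would also incur, and a second term. For long questionnaires this is of order $\sigma\sqrt{h/s}$ if entries carry noise of size $\sigma$, and $h/(\rho s)$ if a random fraction $\rho$ of entries is known. It is of order $(h/s)\log(s/h)$ if a random fraction $\eta<1/2$ is arbitrarily wrong. The threshold $1/2$ and the logarithm are both necessary.

## 1 Introduction

Consider a population whose members each have a hidden class and a visible string of answers. We want the probability of each answer within each class. We hold a sample of unlabelled strings and an expert's version of these probabilities, which may be noisy, incomplete or partly wrong. We ask how far the sample can repair the expert's table.

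In verbal autopsy (VA), the class is a cause of death and the string records an interview with relatives of the deceased. The table, called a probbase, is a main input to widely used algorithms (Byass et al., 2019; McCormick et al., 2016). It needs revision whenever the questionnaire changes, often before labelled interviews exist.

Liley, Higgins and Cowan (2025) proposed calibrating a roughly correct probbase through its consistency with unlabelled interviews. They showed that the marginal distributions of answers and causes do not identify it, and concluded that an assumption on their joint distribution is required. Their identification results use three blocks of questions which are independent given the cause. They note that this is doubtful for real interviews. Yet in their simulations one of the best criteria was 'viability', which uses no independence and for which they had no identification result.

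We prove that calibration is possible for every distribution of answers and causes. This is compatible with non-identifiability because we treat the imperfect probbase as data. Our only assumption concerns how its errors arise, which an investigator can partly control.

Section 2 reviews earlier work. Section 3 determines which errors can be corrected and how quickly. Section 4 gives minimax rates for versions of the three tasks simulated by Liley et al. Section 5 discusses limitations, and Appendix A1 contains the proofs.

### 1.1 General heuristics and main assumption

Deaths from a cause of frequency $\pi_j$ make up a fraction $\pi_j$ of all interviews. Their answer distribution therefore lies within relative entropy $\log(1/\pi_j)$ of the observable one.

Start from the observable distribution. Whenever some answer frequency differs from its true cause-specific value by more than $\epsilon$, reweight the interviews to reduce the difference. Each step lowers the relative entropy by at least $2\epsilon^2$. After at most $\log(1/\pi_j)/(2\epsilon^2)$ steps, every entry is accurate, however long the questionnaire.

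A probbase column is thus highly redundant once unlabelled data are available. To use this redundancy without knowing which entries are right, we need the following.

**Assumption (Independent errors; informal).** *For a given cause, experts err independently on different questions.*

**Theorem (Distribution-free calibration; informal).** *For a long questionnaire, one expert report per entry and enough unlabelled interviews recover the probbase, whatever the distribution of answers, if and only if infinitely many independent reports on a single entry would determine that entry.*

### 1.2 Notation

The cause $D$ takes values $d_1,\dots,d_r$ with probabilities $\pi_1,\dots,\pi_r>0$. The answers are $A\in\{0,1,NA\}^s$, and $X_k=\mathbf 1(A_k=1)$. The probbase has entries $q_{kj}=\mathbb E(X_k\mid D=d_j)$ and columns $q_j$. We observe $n$ independent interviews, giving vectors $X^1,\dots,X^n$ with empirical distribution $\nu$.

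We write $m(\mu)$ for the mean vector of a distribution $\mu$, $\mathrm{KL}$ for relative entropy, and $Wf$ for $\int f\,dW$. The norm $\|\cdot\|$ is Euclidean and $C$ denotes an absolute constant. We treat one cause $d_j$ at a time, and put
$$h=\log(2/\pi_j),\qquad L(\tilde q)=\tfrac1s\|\tilde q-q_j\|^2 .$$

The experts' report on $q_{kj}$ is a random element $Y_k$ of a space $\mathcal Y$. It may be a number, a letter grade or a blank. An *error model* $\mathcal W$ assigns to each $u\in[0,1]$ a nonempty convex set $\mathcal W_u$ of distributions on $\mathcal Y$. These are the possible laws of a report whose true value is $u$. Convexity means that an expert may choose at random among permitted behaviours.

**Assumption 1.** *The reports $Y_1,\dots,Y_s$ are independent of one another and of the sampled deaths. The law of $Y_k$ is an unknown member of $\mathcal W_{q_{kj}}$.*

The minimax risk is
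$$R(\mathcal W)=\inf_{\tilde q}\ \sup\ \mathbb E L(\tilde q).$$
The estimator may use the interviews, the reports and $\pi$. The supremum is over all report laws allowed by Assumption 1 and over **all** distributions of $(A,D)$ with cause frequencies $\pi$.

We call $d_j$ *ordinary* if some other cause is at least as frequent. At most one cause is not ordinary. This condition is used only for lower bounds.

## 2 Related work

Recovery of latent classes without labels usually rests on conditional independence and the theorem of Kruskal (1977). Examples are Allman, Matias and Rhodes (2009), Steinhardt and Liang (2016), and Liley et al. (2025). Work allowing local dependence, such as Lee and Gu (2026), still imposes structure within classes. In VA, King and Lu (2008) avoid conditional independence and Pramanik et al. (2026) correct the output of existing algorithms, but both use labelled deaths.

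The closest problem we know is semi-verified learning (Charikar, Steinhardt and Valiant, 2017; Meister and Valiant, 2018). There a little trusted information locates a subpopulation within a large untrusted sample. The subpopulation is assumed to be concentrated, or to make independent errors. We assume nothing about it, and none of our reports need be trusted.

### 2.1 Relation to our methods

Several of our tools are established.

- The reweighting argument of Section 1.1 is that of private multiplicative weights (Hardt and Rothblum, 2010). Charging corrections of different sizes to one entropy budget, as in Proposition 1, is used by Burstein, Iosevich and Krause (2026) for restricted isometries.
- Our general estimator combines selection by tests (Birgé, 2006) with intersection of intervals (Goldenshluger and Nemirovski, 1997).
- The upper bound in Theorem 4 adapts the projection mechanism of Nikolov, Talwar and Zhang (2013), using an entropy bound of the kind in Kakade, Sridharan and Tewari (2008). The upper bound in Theorem 5 adapts the exponentiated gradient analysis of Kivinen and Warmuth (1997).
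- The logarithm in Theorem 6 has an analogue in classification with bounded noise (Massart and Nédélec, 2006).

To our knowledge, the distribution-free formulation of calibration, Theorems 1–3 and 6, and the lower bounds in Theorems 4 and 5 are new.

## 3 Theoretical analysis

### 3.1 Viability

Liley et al. call a probbase and a VA algorithm viable if both arise from a joint distribution with the correct marginals. Letting the algorithm vary freely leads to the polytope
$$K=\Big\{\sum_{i=1}^n w_iX^i:\ 0\le w_i\le \frac{2}{n\pi_j},\ \sum_i w_i=1\Big\}.$$
Here $n\pi_jw_i$ plays the part of the posterior probability of $d_j$ for interview $i$, and the factor 2 allows for sampling variation. This is a zonoid trimmed region in the sense of Koshevoy and Mosler (1997).

Every point of $K$ equals $m(\mu)$ for some $\mu$ with $\mathrm{KL}(\mu\|\nu)\le h$. Although $K$ may have dimension $s$, its points have short descriptions at all accuracies at once. Put $\epsilon_i=2^{-i}$.

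**Proposition 1.** *For each $i\ge1$ there is a countable family $\mathcal C_i$ of vectors in $[0,1]^s$, with lengths $\ell_i(x)\geq 0$ satisfying $\sum_{x\in\mathcal C_i}e^{-\ell_i(x)}\le1$. These depend only on $\nu$ and have the following property. If $h\ge\log2$ and $\mathrm{KL}(\mu\|\nu)\le h$, there are $x^i\in\mathcal C_i$ with*
$$\|x^i-m(\mu)\|_\infty\le\epsilon_i\ \text{ for all } i,\qquad \sum_{i\ge1}\epsilon_i^2\,\ell_i(x^i)\le 4h\log(2+s/h).$$

### 3.2 Correctable errors

Call $\mathcal W$ *closed* if $\mathcal Y$ is a compact metric space and $\{(u,W):W\in\mathcal W_u\}$ is closed, with the weak topology on distributions.

**Theorem 1.** *Let $\mathcal W$ be closed, and fix $\pi$ with $\pi_j\le1/2$.*

1. *If the sets $\mathcal W_u$ are pairwise disjoint, then $R(\mathcal W)\to0$ as $\min(s,n)\to\infty$.*
2. *If $\mathcal W_u\cap\mathcal W_v\ne\emptyset$, then $R(\mathcal W)\ge(u-v)^2/4$ for all $s$ and $n$.*

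Disjointness says that the law of a report determines the true value. It would be needed even with an unlimited panel of experts for each entry. The theorem shows that it is sufficient with one report per entry.

For example, suppose a report is a letter grade drawn from a known law that varies continuously with $u$. Calibration is then possible exactly when different values of $u$ give different laws. Two grades can suffice.

### 3.3 Rate of calibration

**Definition 1.** *A nondecreasing function $\psi:(0,1]\to[0,1]$ is a resolving power for $\mathcal W$ if, for all $c\in[0,1]$ and $\epsilon\in(0,1]$, there is a measurable test $\phi:\mathcal Y\to[0,\infty]$ such that for $W\in\mathcal W_u$,*
$$W\phi\le1-\psi(\epsilon)\ \text{ if }u\le c-\epsilon,\qquad W(1/\phi)\le1-\psi(\epsilon)\ \text{ if }u\ge c+\epsilon .$$

Thus about $1/\psi(\epsilon)$ independent reports on one entry suffice to decide whether it lies below $c-\epsilon$ or above $c+\epsilon$.

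**Theorem 2.** *Let $\psi$ be a resolving power for $\mathcal W$. There is an estimator $\tilde q$, using only the interviews, the reports and the tests of Definition 1, with the following property. Under Assumption 1, for every distribution of $(A,D)$ and every $\epsilon$ with $\psi(\epsilon)>0$,*
$$\mathbb EL(\tilde q)\le C\left\{\epsilon^2+\frac{h\log(2+s/h)}{s\,\psi(\epsilon)}+\frac{\log(2/\psi(\epsilon))}{n\pi_j}\right\}.$$

The estimator does not use $\pi$, $r$ or $\epsilon$. The number $3^s$ of possible interviews does not appear in the bound. The second term cannot be improved in general by more than its logarithm.

**Theorem 3.** *Let $d_j$ be ordinary, $c\in[1/4,3/4]$, $0<\epsilon\le1/20$ and $0<\chi\le1/2$. Suppose there are $W_\pm\in\mathcal W_{c\pm\epsilon}$ with $\int\sqrt{dW_-\,dW_+}\ge1-\chi$. If $600\,s\chi\epsilon^2\le h$, then $R(\mathcal W)\ge\epsilon^2/64$. This holds even if the distribution of $A$ is known.*

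For example, consider additive noise with a known positive log-concave density. The test $\phi=\sqrt{dW_+/dW_-}$ is monotone, so we may take $\psi(\epsilon)=1-\int\sqrt{dW_-\,dW_+}$. For large $n$, Theorems 2 and 3 then agree up to the logarithm, and the attainable accuracy solves
$$\frac{s\epsilon^2}{h}\approx\frac1{\psi(\epsilon)} .$$
At accuracy $\epsilon$, unlabelled interviews are therefore worth about $s\epsilon^2/h$ independent experts per entry.

### 3.4 Robustness to dependent errors

Suppose the questions can be split into $g$ known sets, with reports independent within each set. This holds if independent experts each handle at most $g$ questions. Applying Theorem 2 to each set gives the same bound with its second term multiplied by $g$.

Some such condition is necessary. Let $\pi_j\le1/2$, and let $\lfloor\eta s\rfloor$ questions share one answer which is a fair coin, the other answers being constant. The corresponding entries can all be 0 or all be 1 under the same distribution of $A$. If exactly these entries are misreported as $1/2$, every estimator has worst-case risk at least $\lfloor\eta s\rfloor/(4s)$. This is the loss of the uncorrected column.

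### 3.5 Posteriors and mortality fractions

A probbase does not determine the posterior. For instance, the parity of two fair answers has the same probbase as an independent coin. It does determine the accuracy of every log-linear algorithm
$$V^\theta_j(X)\propto\exp(\theta_{0j}+\langle\theta_j,X\rangle),$$
as is known from work on the mean operator (Patrini et al., 2014). Let $\mathcal K(\theta)=\mathbb E\,\mathrm{KL}\{\mathbb P(D\in\cdot\mid A)\,\|\,V^\theta(X)\}$.

**Corollary 1.** *Let $\tilde q_1,\dots,\tilde q_r$ be estimated columns with losses $L_1,\dots,L_r$.*

1. *Suppose $\pi$ and the distribution of $A$ are known. Let $\tilde\theta$ minimise*
$$\mathbb E\log\sum_j e^{\theta_{0j}+\langle\theta_j,X\rangle}-\sum_j\pi_j(\theta_{0j}+\langle\theta_j,\tilde q_j\rangle)$$
*over $\Theta=\{\theta:\sum_j\pi_j\|\theta_j\|^2\le B^2\}$. Then $\mathcal K(\tilde\theta)\le\inf_\Theta\mathcal K+2B(s\sum_j\pi_jL_j)^{1/2}$.*
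2. *Suppose $\|\sum_jv_jq_j\|\ge\kappa\sqrt s\,\|v\|_1$ whenever $\sum_jv_j=0$. Let $\tilde\pi$ minimise $\|\sum_j\tilde\pi_j\tilde q_j-m(\nu)\|$ over the simplex. Then*
$$\kappa\,\mathbb E\|\tilde\pi-\pi\|_1\le2\,\mathbb E\max_j\sqrt{L_j}+n^{-1/2}.$$

Since Theorem 2 does not use $\pi$, part 2 estimates the mortality fractions with neither labels nor conditional independence.

## 4 Three calibration tasks

The upper bounds below hold for every cause and use only the reports for that cause. The lower bounds hold for ordinary causes. They remain valid if the estimator also receives reports on all other columns, generated independently under the same error model.

### 4.1 Assessment and correction of a noisy probbase

Let $0<\sigma\le1$. In the *noise model*, $\mathcal W_u$ consists of the laws with $\mathbb Ee^{\lambda(Y-u)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Theorem 4.** *In the noise model, the Euclidean projection $\tilde q$ of $Y$ onto $K$ satisfies*
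$$\mathbb EL(\tilde q)\le\sigma\sqrt{\frac{2h}s}+\frac4{n\pi_j}.$$
*For an ordinary cause, up to absolute constants,*
$$R\asymp\min\Big\{\sigma^2,\ \sigma\sqrt{\frac hs}+\frac1{n\pi_j}\Big\}.$$

The projection is a quadratic program. By the triangle inequality, $\|Y-\tilde q\|/\sqrt s$ is within $\sqrt{L(\tilde q)}$ of $\|Y-q_j\|/\sqrt s$. The distance of a noisy probbase from viability thus consistently estimates its distance from the truth.

### 4.2 Recovery of missing entries

In the *missing-entry model*, $Y=u$ with probability $\rho>0$ and $Y$ is blank otherwise. If experts can determine requested entries accurately, this model can be enforced by choosing the requests at random.

Visit the known entries in random order $k_1,\dots,k_M$. Put $\nu_0=\nu$ and
$$\nu_t(x)\propto\nu_{t-1}(x)\exp\big\{2\,(Y_{k_t}-m_{k_t}(\nu_{t-1}))\,x_{k_t}\big\}.$$
Let $\tilde q$ keep the known entries and take the others from $\frac1{M+1}\sum_{t=0}^Mm(\nu_t)$.

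**Theorem 5.** *In the missing-entry model,*
$$\mathbb EL(\tilde q)\le\frac h{\rho s}+\frac4{n\pi_j}.$$
*For an ordinary cause and $\rho\le1/2$, up to absolute constants,*
$$R\asymp\min\Big\{1,\ \frac h{\rho s}+\frac1{n\pi_j}\Big\}.$$

About $h/\epsilon^2$ entries therefore determine a column to root mean squared error $\epsilon$, whatever the length of the questionnaire.

### 4.3 Identification of wrong entries

In the *gross-error model*, $\mathcal W_u$ consists of all laws on $[0,1]$ with $\mathbb P(Y\ne u)\le\eta$. Wrong values may be biased in any direction, and their positions are unknown.

**Theorem 6.** *Let $d_j$ be ordinary. In the gross-error model, $R=1/4$ if $\eta\ge1/2$. If $0<\eta<1/2$ then, up to constants depending only on $\eta$,*
$$R\asymp\min\Big\{1,\ \frac hs\log\Big(2+\frac sh\Big)+\frac1{n\pi_j}\Big\},$$
*and the estimator of Theorem 2 attains this rate. Moreover, a solution $\check q$ of the linear program $\min_{x\in K}\|Y-x\|_1$ satisfies*
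$$\frac1s\mathbb E\|\check q-q_j\|_1\le\frac1{1-2\eta}\Big(\sqrt{\frac{2h}s}+\frac4{\sqrt{n\pi_j}}\Big).$$

Suppose that 49% of the entries are wrong and $n\pi_j\ge s$. After correction by Theorem 2, the expected number of entries in error by more than $\tau$ is at most $Ch\tau^{-2}\log(2+s/h)$. Linearly many errors are reduced to logarithmically many. Comparing $Y$ with $\tilde q$ then locates the large errors, apart from these exceptions.

## 5 Discussion

### 5.1 Summary of findings

The table gives the rates for long questionnaires and abundant unlabelled data. Finite samples add $1/(n\pi_j)$.

| Expert error | Minimax mean squared error | Attained by |
|---|---|---|
| Noise of size $\sigma$ | $\sigma\sqrt{h/s}$ | Projection onto $K$ |
| Fraction $\rho\le 1/2$ known | $h/(\rho s)$ | One pass of reweighting |
| Fraction $\eta<1/2$ wrong | $(h/s)\log(s/h)$ | Theorem 2 |
| Fraction $\eta\ge1/2$ wrong | $1/4$ | The constant $1/2$ |

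For a whole probbase, average the losses with weights $\pi_j$. By concavity, the upper bounds of Section 4 then hold with $h$ replaced by $\log(2r)$ and $1/(n\pi_j)$ replaced by $r/n$.

### 5.2 Practicalities

These are worst-case bounds, and they are modest at current questionnaire lengths. For a cause of frequency 3% with 100 known entries, Theorem 5 guarantees a root mean squared error of about 0.2. We have not evaluated the estimators on data.

The guarantees concern most entries of a column, since an entry unrelated to all others cannot be checked. Assumption 1 also excludes an unmodelled bias shared by all experts, and it need not hold for a probbase borrowed from another population.

### 5.3 Wider scope

Because the distribution of $X$ is unrestricted, its coordinates may be any binary functions of the interview. Combinations of symptoms, demographic questions and informative missingness need no special treatment.

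Two questions remain open. The estimator of Theorem 2 is not computationally efficient, and we do not know whether the squared-error rate of Theorem 6 can be attained in polynomial time. The logarithm in Theorem 2 is necessary for gross errors but not for noise or missing entries, and we have not characterised the error models which require it.

## A1 Proofs

Throughout, $q$ abbreviates the column $q_j$, except in the proof of Corollary 1.

### A1.1 Relating to viability

Let $N$ be the number of sampled deaths with cause $d_j$, and let $\mathcal E=\{N\ge n\pi_j/2\}$. On $\mathcal E$, let $\bar\mu$ be the empirical distribution of $X$ among these deaths, and put $\bar q=m(\bar\mu)$. These quantities are used only in the analysis.

**Lemma 1.** *We have $\mathbb P(\mathcal E^c)\le3/(n\pi_j)$. On $\mathcal E$ we have $\bar q\in K$ and $\mathrm{KL}(\bar\mu\|\nu)\le h$. Further,*
$$\mathbb E\{(\bar q_k-q_k)^2\mid\mathcal E\}\le\frac1{2n\pi_j},\qquad\mathbb P(|\bar q_k-q_k|>t\mid\mathcal E)\le2e^{-n\pi_jt^2}.$$

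*Proof.* Chernoff's bound gives $\mathbb P(\mathcal E^c)\le e^{-n\pi_j/8}\le3/(n\pi_j)$. On $\mathcal E$ the weights $1/N$ are at most $2/(n\pi_j)$, so $\bar q\in K$ and $\bar\mu\le e^h\nu$. Given the causes, $\bar q_k$ averages $N$ independent Bernoulli$(q_k)$ variables. The variance formula and Hoeffding's inequality give the last claims. ∎

**Lemma 2.** *Suppose $\mathrm{KL}(\mu\|\nu')<\infty$ and $\nu''(x)\propto\nu'(x)e^{\lambda x_k}$. Then*
$$\mathrm{KL}(\mu\|\nu')-\mathrm{KL}(\mu\|\nu'')\ge\lambda\{m_k(\mu)-m_k(\nu')\}-\lambda^2/8 .$$

*Proof.* The left side equals $\lambda m_k(\mu)-\log\mathbb E_{\nu'}e^{\lambda x_k}$. Apply Hoeffding's lemma. ∎

**Proof of Proposition 1.** For $\theta\in\mathbb R^s$ let $\nu_\theta(x)\propto\nu(x)e^{\langle\theta,x\rangle}$. Define
$$\Lambda(t)=t\log(1+2s/t)+2t+1,\qquad\Lambda(0)=1 .$$
This function is increasing and concave. For $t\ge 1$, at most $\binom{2s+t-1}{t}\le\{e(1+2s/t)\}^t$ vectors $z\in\mathbb Z^s$ have $\|z\|_1=t$. Hence
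$$\sum_{z\in\mathbb Z^s}e^{-\Lambda(\|z\|_1)}\le\sum_{t\ge0}e^{-t-1}<1 .$$

Index $\mathcal C_i$ by tuples $(z^1,\dots,z^i)$ of vectors in $\mathbb Z^s$. Such a tuple has vector $m(\nu_\theta)$, where $\theta=\sum_{l\le i}4\epsilon_lz^l$, and length $\sum_{l\le i}\Lambda(\|z^l\|_1)$. The preceding display gives $\sum e^{-\ell_i}\le1$.

Given $\mu$, start at $\theta=0$ and run stages $l=1,2,\dots$. In stage $l$, while some $k$ has $|m_k(\mu)-m_k(\nu_\theta)|>\epsilon_l$, change $\theta_k$ by $4\epsilon_l$ in the direction of that difference. By Lemma 2, each step lowers $\mathrm{KL}(\mu\|\nu_\theta)$ by at least $2\epsilon_l^2$. So stage $l$ ends after a finite number $t_l$ of steps, and
$$\sum_l2\epsilon_l^2t_l\le h .$$

Let $x^i$ be the member of $\mathcal C_i$ reached after stage $i$. It is within $\epsilon_i$ of $m(\mu)$ in every coordinate, and its tuple has $\|z^l\|_1\le t_l$. The numbers $3\epsilon_l^2$ sum to one, so Jensen's inequality gives
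$$\sum_i\epsilon_i^2\ell_i(x^i)\le\frac43\sum_l\epsilon_l^2\Lambda(t_l)\le\frac49\Lambda\Big(\frac{3h}2\Big)\le4h\log(2+s/h).$$
The last step uses $h\ge\log2$. ∎

### A1.2 Relating to general error models

The next lemma selects a candidate which is accurate on most coordinates.

**Lemma 3.** *Let $a,\Gamma>0$ and $\psi\in(0,1]$. Suppose that for all $u,v\in[0,1]$ with $v-u\ge\Gamma$ there is a test $\phi_{uv}$ such that, for $W\in\mathcal W_w$,*
$$W\phi_{uv}\le1-\psi\ \text{ if }|w-u|\le a,\qquad W(1/\phi_{uv})\le1-\psi\ \text{ if }|w-v|\le a .$$
*Let $\mathcal C$ be a fixed countable family in $[0,1]^s$ with $\sum_{x\in\mathcal C} e^{-\ell(x)}\le1$. There is a rule selecting $\hat x\in\mathcal C$ from the reports such that, for every $x\in\mathcal C$,*
$$\mathbb E\,\#\{k:|\hat x_k-q_k|\ge\Gamma+a\}\le\frac7\psi\{\ell(x)+B(x)+1\},$$
*where $B(x)=\#\{k:|x_k-q_k|>a\}$.*

*Proof.* The map $T(z)=(1+2z)/(2+z)$ from $[0,\infty]$ to $[1/2,2]$ is increasing and concave. It satisfies $T(1/z)=1/T(z)$ and $T(1-\psi)\le e^{-\psi/3}$.

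For $v-u\ge\Gamma$ put $E_{uv}=T(\phi_{uv})$ and $E_{vu}=1/E_{uv}$. By Jensen's inequality, for either order of $u$ and $v$,
$$\mathbb EE_{uv}(Y_k)\le e^{-\psi/3}\quad\text{if }|q_k-u|\le a .$$
In all cases $E_{uv}\le2\le e^{2-\psi/3}$.

Let $J(x,x')=\{k:|x_k-x'_k|\ge\Gamma\}$. Say that $x'$ *beats* $x$ if
$$\prod_{k\in J(x,x')}E_{x_kx'_k}(Y_k)\ge e^{\ell(x')-\ell(x)} .$$
Exchanging $x$ and $x'$ inverts both sides. So of any two candidates at least one beats the other, and each beats itself.

Let $S(x)$ be the largest $|J(x,x')|$ over the $x'$ which beat $x$. Let $\hat x$ be the first minimiser of the integer $S$ in a fixed enumeration of $\mathcal C$. For every $x$,
$$|J(x,\hat x)|\le\max\{S(x),S(\hat x)\}=S(x).$$

By independence and Markov's inequality,
$$\mathbb P(x'\text{ beats }x)\le\exp\{\ell(x)-\ell(x')+2B(x)-\psi|J(x,x')|/3\}.$$
Summing over the $x'$ with $|J(x,x')|\ge t$ gives
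$$\mathbb P(S(x)\ge t)\le\exp\{\ell(x)+2B(x)-\psi t/3\}.$$
Integrating the smaller of this bound and 1 gives $\mathbb ES(x)\le3\{\ell(x)+2B(x)+1\}/\psi$.

Finally, if $|\hat x_k-q_k|\ge\Gamma+a$, then $k\in J(x,\hat x)$ or $|x_k-q_k|>a$. There are at most $S(x)+B(x)$ such $k$. ∎

We apply this lemma conditionally on the sampled deaths. On $\mathcal E$, let $x^i$ be the approximations to $\bar q$ given by Proposition 1, and let $B_i=\#\{k:|\bar q_k-q_k|>\epsilon_i\}$. Then
$$B(x^i)\le B_i\ \text{ whenever }a\ge2\epsilon_i,\qquad\mathbb E(B_i\mid\mathcal E)\le2se^{-n\pi_j\epsilon_i^2}.\tag{1}$$

**Proof of Theorem 1.** *Part 1.* Fix $\Gamma\in(0,1)$ and a pair with $v-u\ge\Gamma$. The sets $\mathcal W_u$ and $\mathcal W_v$ are disjoint, convex and weakly compact. The Hahn–Banach theorem, followed by a shift and rescaling, gives a continuous $f$ with $|f|\le1$ and a $\gamma>0$ such that
$$Wf<-\gamma\ \text{ on }\mathcal W_u,\qquad Wf>\gamma\ \text{ on }\mathcal W_v .$$

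The graph of $\mathcal W$ is compact. Hence the set of $w$ for which some $W\in\mathcal W_w$ has $Wf\ge-\gamma$ is closed, and the first inequality persists in a neighbourhood of $u$. The second likewise persists near $v$. With $\phi=e^{\gamma f}$, Hoeffding's lemma bounds $W\phi$ and $W(1/\phi)$ by $e^{-\gamma^2/2}$ on the respective neighbourhoods.

The pairs $(u,v)$ form a compact set. A finite subcover and its Lebesgue number give $a\in(0,\Gamma]$ and $\psi>0$, independent of $s$ and $n$, for which Lemma 3 applies. Choose $i$ with $2\epsilon_i\le a$ and select $\hat x$ from $\mathcal C_i$. By Proposition 1, Lemma 1 and (1),
$$\mathbb EL(\hat x)\le4\Gamma^2+\frac7{s\psi}\Big\{\frac{4h\log(2+s/h)}{\epsilon_i^2}+2se^{-n\pi_j\epsilon_i^2}+1\Big\}+\frac3{n\pi_j}.$$
This tends to $4\Gamma^2$ as $\min(s,n)\to\infty$, and $\Gamma$ was arbitrary.

*Part 2.* Let all answers equal a single Bernoulli variable with mean $(u+v)/2$. Its law is the average of Bernoulli$(u)$ and Bernoulli$(v)$. Since $\pi_j\le1/2$, either can be its conditional law given $d_j$. Draw all reports from one member of $\mathcal W_u\cap\mathcal W_v$. The data then have the same law whether $q=u\mathbf 1$ or $q=v\mathbf 1$. The average of the two risks is at least $(u-v)^2/4$. ∎

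**Proof of Theorem 2.** For each $i$ with $\psi(\epsilon_i)>0$, apply Lemma 3 to $\mathcal C_i$ with $a=2\epsilon_i$ and $\Gamma=6\epsilon_i$. Its hypothesis holds with the test of Definition 1 at $c=(u+v)/2$ and accuracy $\epsilon_i$. Call the result $\hat x^i$, and set $\hat x^i=0$ for any other $i$. Put
$$F_i=\{k:|\hat x^i_k-q_k|\ge8\epsilon_i\}.$$

For each $k$, intersect $[0,1]$ successively with the intervals $[\hat x_k^i-8\epsilon_i,\hat x_k^i+8\epsilon_i]$, for $i=1,2,\dots$. Stop just before the intersection would become empty, and let $\tilde q_k$ be its least point. If it never becomes empty, use the full intersection. This construction involves neither $\pi$ nor $\epsilon$.

If $k\notin F_1\cup\dots\cup F_i$, then the first $i$ intervals contain $q_k$, so $|\tilde q_k-q_k|\le16\epsilon_i$. This bound is trivially true for $i=0$. Considering the first $i$ with $k\in F_i$, we obtain for every $I\ge1$
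$$\|\tilde q-q\|^2\le256\,s\epsilon_I^2+1024\sum_{i\le I}\epsilon_i^2|F_i| .\tag{2}$$

Now fix $\epsilon$, write $\psi=\psi(\epsilon)$, and let
$$\epsilon'=\max\Big\{\epsilon,\ \sqrt{2\log(2/\psi)/(n\pi_j)}\Big\}.$$
If $\epsilon'>1/2$ the theorem is trivial, because $L\le1$. Otherwise choose $I$ with $\epsilon'\le\epsilon_I<2\epsilon'$.

For $i\le I$ we have $\psi(\epsilon_i)\ge\psi$. By (1) we also have $\mathbb E(B_i\mid\mathcal E)\le s\psi e^{-n\pi_j\epsilon_i^2/2}$. Lemma 3 and Proposition 1 give
$$\sum_{i\le I}\epsilon_i^2\,\mathbb E(|F_i|\mid\mathcal E)\le\frac7\psi\Big\{4h\log(2+s/h)+\frac13\Big\}+7s\sum_{i\ge1}\epsilon_i^2e^{-n\pi_j\epsilon_i^2/2}.$$
The last sum is at most $C/(n\pi_j)$, as is seen by splitting it at $\epsilon_i^2=1/(n\pi_j)$. Substitute in (2), divide by $s$, and add $\mathbb P(\mathcal E^c)$. ∎

**Proof of Corollary 1.** With the true columns in place of the estimates, the criterion in part 1 is the expected log loss of $V^\theta$. This differs from $\mathcal K(\theta)$ by a constant. By Cauchy–Schwarz, using the estimates changes the criterion by at most $B(s\sum_j\pi_jL_j)^{1/2}$ on $\Theta$. Part 1 follows.

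For part 2, let $Q$ and $\tilde Q$ be the true and estimated matrices, and put $\delta=\max_j\|\tilde q_j-q_j\|$. Then
$$\|Q\tilde\pi-m(\nu)\|\le\delta+\|\tilde Q\pi-m(\nu)\|\le2\delta+\|Q\pi-m(\nu)\| .$$
Hence $\kappa\sqrt s\,\|\tilde\pi-\pi\|_1\le2\delta+2\|Q\pi-m(\nu)\|$. Finally, $\mathbb E\|Q\pi-m(\nu)\|^2\le s/(4n)$. ∎

### A1.3 Relating to upper bounds in Section 4

**Lemma 4.** *Condition on the interviews. Suppose $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. Then, for any fixed $x_0$,*
$$\mathbb E\sup_{x\in K}\langle\xi,x-x_0\rangle\le\sigma\sqrt{hs/2}.$$

*Proof.* Since $\mathbb E\xi=0$, we may take $x_0=\frac12\mathbf 1$. For $x\in K$ and $\lambda>0$, Jensen's inequality and $w_i\le e^h/n$ give
$$\lambda\langle\xi,x-x_0\rangle\le h+\log\frac1n\sum_ie^{\lambda\langle\xi,X^i-x_0\rangle}.$$
The right side does not depend on $x$ and has expectation at most $h+\lambda^2\sigma^2s/8$. Optimise over $\lambda$. ∎

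**Theorem 4.** Let $\xi=Y-q$. On $\mathcal E$ we have $\bar q\in K$, so $\langle Y-\tilde q,\bar q-\tilde q\rangle\le0$. Expanding gives
$$\|\tilde q-q\|^2\le\|\bar q-q\|^2+2\langle\xi,\tilde q-\bar q\rangle .$$
Lemmas 1 and 4 give the stated bound. The estimator $Y$ itself has risk at most $\sigma^2$. ∎

**Theorem 5.** Condition on a sample in $\mathcal E$ and on $M$. If $M=s$ the loss is zero. Otherwise extend $k_1,\dots,k_M$ by a uniformly chosen missing index $k_{M+1}$. Put $e_t=q_{k_t}-m_{k_t}(\nu_{t-1})$ for $t\le M+1$.

By Lemma 2, tilting with $\lambda=2e_t$ lowers $\mathrm{KL}(\bar\mu\|\cdot)$ by at least
$$\tfrac32e_t^2+2e_t(\bar q_{k_t}-q_{k_t})\ge e_t^2-2(\bar q_{k_t}-q_{k_t})^2 .$$
Sum over $t$, including a notional step $M+1$. Each $k_t$ is uniform, so
$$\frac1{M+1}\sum_{t=1}^{M+1}\mathbb Ee_t^2\le\frac h{M+1}+\frac2s\|\bar q-q\|^2 .$$

The tuple $(k_1,\dots,k_{t-1},k_{M+1})$ has the same law as $(k_1,\dots,k_t)$. By convexity, the left side therefore bounds $\mathbb E(\tilde q_{k_{M+1}}-q_{k_{M+1}})^2$, which bounds the conditional risk. For binomial $M$ we have $\mathbb E(M+1)^{-1}\le1/(\rho s)$. Lemma 1 completes the proof. ∎

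**Theorem 6.** Let $\phi(y)=\sqrt{(1-\eta)/\eta}$ for $y>c$, and let $\phi(y)$ be the reciprocal of this otherwise. This test shows that the constant $1-2\sqrt{\eta(1-\eta)}$ is a resolving power. Letting $\epsilon\to0$ in Theorem 2 gives the squared-error bound.

For the linear program, condition on a sample in $\mathcal E$ and put $z=\check q-\bar q$. Let $\zeta_k=1$ if $Y_k=q_k$ and $\zeta_k=-1$ otherwise, so that $\mathbb E\zeta_k\ge1-2\eta$. The triangle inequality gives
$$|Y_k-\check q_k|-|Y_k-\bar q_k|\ge\zeta_k|z_k|-2|\bar q_k-q_k| .$$
The left sides have nonpositive sum. Therefore
$$(1-2\eta)\|z\|_1\le\sup_{x\in K}\sum_k(\mathbb E\zeta_k-\zeta_k)|x_k-\bar q_k|+2\|\bar q-q\|_1 .$$

By symmetrisation, the expected supremum is at most $2\,\mathbb E\sup_x\sum_k\xi_k|x_k-\bar q_k|$, where the $\xi_k$ are independent random signs. The contraction principle (Ledoux and Talagrand, 1991) says that applying 1-Lipschitz functions to the coordinates does not increase such an expectation. We may thus remove the absolute values, and Lemma 4 bounds the result by $\sqrt{2hs}$.

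To conclude, use $\mathbb E(\|\bar q-q\|_1\mid\mathcal E)\le s/\sqrt{2n\pi_j}$ and $\mathbb P(\mathcal E^c)\le\sqrt{3/(n\pi_j)}$. ∎

### A1.4 Relating to lower bounds

We use three standard facts (Tsybakov, 2009, Chapter 2). The *overlap* of two laws $P,P'$ is $\int\min(dP,dP')$.

- The overlap is at least $\frac12(\int\sqrt{dP\,dP'})^2$ and at least $\frac12e^{-\mathrm{KL}(P\|P')}$. For product laws it is at least the product of the overlaps.
- *Assouad's lemma.* Let instances be indexed by $\omega\in\{\pm1\}^b$. Suppose each index $l$ has $g$ questions of its own with $q_k=c+\delta\omega_l$. If changing one sign always gives data laws with overlap at least $o$, the minimax risk is at least $(bg/s)\delta^2o$.
- *Fano's inequality.* Among $M$ equally likely laws with pairwise relative entropies at most $I$, any guess is wrong with probability at least $1-(I+\log2)/\log M$.

**Instances with a common answer distribution.** Choose $j'\ne j$ with $\pi_{j'}\ge\pi_j$. Let $t_0=\lfloor\log_2(1/\pi_j)\rfloor\geq 1$, so that $h/3\le t_0\le2h$. Note also that $h>1$.

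Let $Z$ be uniform on $\{\pm1\}^b$, with its coordinates divided into $t\le t_0$ groups. Let $f_i$ be an odd function of group $i$ with values in $[-1,1]$, and put $F^\pm=\prod_{i\le t}(1\pm f_i)$. Then $\mathbb EF^\pm=1$. Expanding the products shows that $F^++F^-$ is even and at most $2^t\le1/\pi_j$.

Given $Z$, assign probability $\pi_jF^+$ to $d_j$ and probability $\pi_jF^-$ to $d_{j'}$. Share the remainder among the causes other than $d_j$, in the fixed proportions which give $D$ the marginal $\pi$.

Attach $g$ questions to each coordinate, where $bg\le s$, and fix $c\in[1/4,3/4]$. Given $(Z,D)$, let the answers be independent and binary. An answer attached to $l$ has mean $c+Z_l/4$, and an unattached answer has mean $c$.

The distribution of $A$ does not depend on the functions $f_i$. For a question $k$ attached to coordinate $l$ of group $i$,
$$q_{kj}=c+\tfrac14\mathbb E(Z_lf_i),\qquad q_{kj'}=c-\frac{\pi_j}{4\pi_{j'}}\mathbb E(Z_lf_i).\tag{3}$$
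All other entries equal $c$, because the remainder is even in $Z$.

*Dense instances.* Given $1\le g\le s$, take $b=\lfloor s/g\rfloor$ and $t=\min(t_0,b)$, with groups of size at most $2b/t$. Let $f_i$ be a multiple of $\operatorname{sign}(\sum_l\omega_lZ_l)$, where the sum is over group $i$ and $\operatorname{sign}(0)=0$.

By Hölder's inequality and its fourth moment, a sum of $v$ random signs has mean absolute value at least $\sqrt{v/3}$. In a group of size $v$, the unscaled sign therefore has correlation $\mathbb E\{\omega_lZ_l\operatorname{sign}(\cdot)\}\ge1/\sqrt{3v}$. Scaling the $f_i$, we can arrange that $q_{kj}=c+\delta\omega_l$ for any $\delta\geq 0$ with $\delta^2\le t/(96b)$. In particular, this is possible whenever
$$\delta^2\le\tfrac1{300}\min(1,hg/s).\tag{4}$$

Changing one sign changes $g$ entries in each of two columns, each by at most $2\delta$. Since $bg\ge s/2$, Assouad's lemma gives
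$$R\ge\delta^2o/2,\tag{5}$$
where $o$ bounds from below the overlap of the affected reports.

**Proof of Theorem 3.** Take $\delta=\epsilon$ and $g=\min(s,\lfloor1/\chi\rfloor)$. The hypotheses imply (4). Use the laws $W_\pm$ for reports on attached questions. Only column $j$ is reported here, so $o\ge\frac12(1-\chi)^{2g}\ge1/32$. Apply (5). ∎

In the remaining proofs $c=1/2$ and all columns are reported.

**Terms involving $s$ in Theorems 4 and 5.** In the noise model, use Gaussian noise of variance $\sigma^2$, and take
$$g=\max\{1,\lfloor\sigma\sqrt{s/h}\rfloor\},\qquad\delta^2=\tfrac1{300}\min(1,hg/s,\sigma^2/g).$$
The affected reports have relative entropy at most $4g\delta^2/\sigma^2\le1$. Also $\delta^2\ge\frac1{600}\min(\sigma^2,\sigma\sqrt{h/s})$. Apply (5).

In the missing-entry model, take $g=\min(s,\lfloor1/\rho\rfloor)$ and equality in (4). All $2g$ affected reports are blank with probability at least $1/16$, so $o\ge1/16$. Then (5) gives a constant multiple of $\min\{1,h/(\rho s)\}$.

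**Term involving $s$ in Theorem 6.** For $\eta\ge1/2$ the sets $\mathcal W_0$ and $\mathcal W_1$ intersect. The argument for part 2 of Theorem 1 gives $R\ge1/4$, and the constant estimate $1/2$ attains this.

Now let $\eta<1/2$. In each family below, an entry takes at most two values across the instances. When it takes two, let its report be the incorrect one with probability $\eta$.

The dense instances with $g=1$ have $o\ge(2\eta)^2$. By (5), $R$ is at least a multiple of $\min(1,h/s)$. This suffices when $s/h$ is bounded in terms of $\eta$.

Otherwise put
$$\kappa=(1-2\eta)\log\frac{1-\eta}\eta,\qquad M=\big\lfloor\sqrt{s/t_0}\big\rfloor,\qquad g=\Big\lfloor\frac{\log M}{16\kappa}\Big\rfloor .$$
For $s/h$ large in terms of $\eta$, we have $M\ge16$ and $1\le g\le M$, so $t_0Mg\le s$. Use $t_0$ groups of $M$ coordinates, and let $f_i$ be a single coordinate of group $i$, chosen uniformly and independently. By (3), $q_{kj}=3/4$ on the questions attached to chosen coordinates, and $q_{kj}=1/2$ elsewhere.

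Changing the choice in one group changes $4g$ report laws, with total relative entropy $4g\kappa\le\frac14\log M$. By Fano's inequality, any guess of that choice is wrong with probability at least $1/2$, even given the other choices.

Restricted to that group's questions, the $M$ possible columns are at squared distance $g/8$ from one another. Guess the column nearest to the estimate. A wrong guess then implies squared error at least $g/32$ on those questions. Summing over groups gives
$$R\ge\frac{t_0g}{64s}.$$
This is at least a multiple of $(h/s)\log(2+s/h)$, with a constant depending only on $\eta$.

**Terms involving $n$ in Theorems 4–6.** Let the answers be binary and independent given $D$. Put $q_{kj}=\frac12+\delta\omega_k$, with $\delta\le1/4$, and let all other entries be $1/2$. Even if the causes are revealed, changing one sign changes the law of the sample by relative entropy at most $16n\pi_j\delta^2$.

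Take $\delta^2=\frac1{16}\min\{\sigma^2,1/(n\pi_j)\}$ in the noise model, and $\delta^2=\frac1{16}\min\{1,1/(n\pi_j)\}$ in the other two. The two sample laws have overlap at least $1/(2e)$. With the report mechanisms used above, the one affected report has overlap at least $1/(2e)$, $1/2$ and $2\eta$ in the three models respectively. Assouad's lemma with $b=s$ and $g=1$ shows that $R$ is at least a multiple of $\delta^2$.

In each model $R$ is at least the average of its two lower bounds. This completes the proofs of Theorems 4–6. ∎
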